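# A Contraction Proof for Dual Coupled Diffusion with Affine Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Alghunaim, Yuan, and Sayed showed that dual coupled diffusion solves distributed problems with sparse affine constraints. We give a short, self-contained proof of their theorem in its original setting: a strongly convex cost with Lipschitz gradient, feasible constraints, and primitive, symmetric, doubly stochastic combination matrices. After one rescaling, the correction and combination steps together become the inverse of the identity plus a skew-symmetric matrix. Squaring two equations and adding them then shows that the iteration contracts on an invariant affine space. Banach's theorem supplies both the fixed point and the convergence to it. The argument covers a step-size region containing the original one, and it gives linear convergence of all iterates with no rank condition on the constraints.**

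## I. Introduction

This note concerns a network of agents that minimize a sum of private costs under affine constraints, each of which ties together only some of the agents. The dual coupled diffusion algorithm of [1] solves such problems by exchanging dual variables alone. The main result of [1], its Theorem 1, is that the algorithm converges to the exact minimizer for an explicit range of constant step-sizes. Our aim is a simpler proof of that result.

**Notation.** The symbols $\mathrm{col}\{\cdot\}$ and $\mathrm{blkdiag}\{\cdot\}$ denote vertical and block-diagonal stacking, and $\mathbb 1_n$ is the all-ones vector in $\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean.

### A. Problem Formulation

There are $K$ agents and $E$ constraints. Constraint $e$ involves a set $\mathcal C_e$ of $N_e$ agents, and the problem is

$$
\begin{aligned}
\underset{w_1,\dots,w_K}{\text{minimize}}\quad&\mathcal J(\mathcal W)\triangleq\sum_{k=1}^K J_k(w_k)\\
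\text{subject to}\quad&\sum_{k\in\mathcal C_e}B_{e,k}w_k=b_e,\quad e=1,\dots,E,
\end{aligned}\tag{1}
$$

where $\mathcal W=\mathrm{col}\{w_k\}_{k=1}^K\in\mathbb R^Q$ and $b_e\in\mathbb R^{S_e}$. We keep the four assumptions of [1] and their numbering, except that $\delta=\nu$ is also allowed.

**Assumption 1.** *(**Cost function**): The function $\mathcal J$ is differentiable, and there are constants $\delta\ge\nu>0$ such that, for all $\mathcal W,\mathcal W'$,*

$$\|\nabla\mathcal J(\mathcal W)-\nabla\mathcal J(\mathcal W')\|\le\delta\|\mathcal W-\mathcal W'\|,\tag{2}$$

$$\mathcal J(\mathcal W')\ge\mathcal J(\mathcal W)+\nabla\mathcal J(\mathcal W)^{\mathsf T}(\mathcal W'-\mathcal W)+\tfrac\nu2\|\mathcal W'-\mathcal W\|^2.\tag{3}$$

**Assumption 2.** *(**Connected sub-networks**): Links are undirected, and every $\mathcal C_e$ induces a connected subgraph.*

### B. Related Work and Main Contributions

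The proof of [1, Theorem 1] is deferred to the journal version [2]. That version also treats non-smooth regularizers, which we do not consider. Its argument characterizes the solutions of a three-equation optimality system and shows that a solution exists. It then derives separate primal and dual estimates involving both errors and successive increments [1, Lemma 3]. These estimates are not a contraction, so convergence has to be extracted from them in a further step.

Linear rates are known under rank conditions. The rate in [2] requires each agent's constraint matrix to have full row rank. The framework of [3], which contains dual coupled diffusion with one constraint set, requires this only of the aggregate matrix. A linear rate without rank conditions is known for a different algorithm [4]; see the overview in [5].

The closest argument to ours is the short analysis of the *centralized* primal-dual gradient method by Alghunaim and Sayed [6]. We take from it the cancellation of cross terms, the weight on the primal error, and the restriction of dual errors to a range space. Without the network, our Lemma 3 is their computation.

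Several other ingredients also have precedents. Dirren et al. [7] obtain contractions for saddle-point methods by combining partial decreases from forward and backward steps. Resolvents of skew operators are standard in splitting methods [8] and have been used in decentralized optimization [9]. Our rescaling in (11) is a square root of the weight in [1, Eq. (56)].

This note makes two contributions. (a) We show that the network part of the algorithm is exactly a skew-symmetric resolvent (Lemma 1), a form we have not found in earlier analyses of this algorithm. Consensus then enters the estimate only through the Pythagorean theorem. (b) We apply the estimate to two arbitrary states, which gives a contraction. No optimal dual pair has to be constructed, no separate consensus estimate is needed, and no subsequence is extracted.

The only outside results used are three textbook facts: the Perron–Frobenius theorem, cocoercivity of convex gradients, and Banach's fixed-point theorem. Each is stated where it is applied.

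## II. Algorithm Development

The algorithm seeks a saddle point of the Lagrangian

$$\mathcal L(\mathcal W,y)=\mathcal J(\mathcal W)+\sum_{e=1}^E(y^e)^{\mathsf T}\Big(\sum_{k\in\mathcal C_e}B_{e,k}w_k-b_e\Big).\tag{4}$$

**Assumption 3.** *The Lagrangian (4) has a saddle point.*

We use this assumption only to know that (1) is feasible.

Let $\mathcal E_k=\{e:k\in\mathcal C_e\}$. Agent $k$ stores a copy $y_k^e$ of $y^e$ for each $e\in\mathcal E_k$. Sub-network $e$ has a combination matrix $A_e\in\mathbb R^{N_e\times N_e}$ supported on its links and its diagonal, and $\bar a_{e,sk}$ denotes an entry of $\frac12(I+A_e)$. The method of [1] applies exact diffusion [10] to the dual copies.

**Algorithm (Dual Coupled Diffusion [1]).** Choose any $w_{k,-1}$ and $y^e_{k,-1}=\psi^e_{k,-1}$. For $i\ge0$, each agent $k$ computes (5a), and then (5b)–(5d) for each $e\in\mathcal E_k$:

$$w_{k,i}=w_{k,i-1}-\mu_w\nabla J_k(w_{k,i-1})-\mu_w\sum_{e\in\mathcal E_k}B_{e,k}^{\mathsf T}y^e_{k,i-1}\tag{5a}$$

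$$\psi^e_{k,i}=y^e_{k,i-1}+\mu_y\big(B_{e,k}w_{k,i}-b_e/N_e\big)\tag{5b}$$

$$\phi^e_{k,i}=\psi^e_{k,i}+y^e_{k,i-1}-\psi^e_{k,i-1}\tag{5c}$$

$$y^e_{k,i}=\sum_{s\in\mathcal C_e}\bar a_{e,sk}\,\phi^e_{s,i}\tag{5d}$$

## III. Main Results

**Assumption 4.** *(**Combination matrices**): Every $A_e$ is primitive, symmetric, and doubly stochastic.*

Stack the dual copies as $\mathcal Y_i=\mathrm{col}\{\mathrm{col}\{y^e_{k,i}\}_{k\in\mathcal C_e}\}_{e=1}^E$. Define the matrix $\mathcal B$ and the vector $b$ by

$$\mathcal B\mathcal W-b=\mathrm{col}\big\{\mathrm{col}\{B_{e,k}w_k-b_e/N_e\}_{k\in\mathcal C_e}\big\}_{e=1}^E\quad\text{for all }\mathcal W,\tag{6}$$

and write $\beta\triangleq\lambda_{\max}(\mathcal B^{\mathsf T}\mathcal B)$ and $\mathcal A\triangleq\mathrm{blkdiag}\{A_e\otimes I_{S_e}\}_{e=1}^E$.

By the Perron–Frobenius theorem [11, Ch. 8], $A_e$ has the simple eigenvalue $1$, with eigenvector $\mathbb 1_{N_e}$, and its other eigenvalues lie in $(-1,1)$. Hence

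$$\tfrac12(I-\mathcal A)=\mathcal U_1\Sigma\,\mathcal U_1^{\mathsf T},\qquad\mathcal U_1^{\mathsf T}\mathcal U_1=I,\qquad0<\Sigma<I,\tag{7}$$

with $\Sigma$ diagonal. Moreover, $\mathrm{Range}(\mathcal U_1)$ consists of the vectors whose blocks sum to zero within each sub-network. In view of (6),

$$\mathcal W\text{ is feasible for (1)}\iff\mathcal B\mathcal W-b\in\mathrm{Range}(\mathcal U_1).\tag{8}$$

The theorem of [1] concerns the following recursion, numbered (39)–(41) there:

$$\mathcal W_i=\mathcal W_{i-1}-\mu_w\nabla\mathcal J(\mathcal W_{i-1})-\mu_w\mathcal B^{\mathsf T}\mathcal Y_{i-1}\tag{9a}$$

$$x_i=x_{i-1}-\tfrac1{\mu_y}\mathcal U_1^{\mathsf T}\big(\mathcal Y_{i-1}+\mu_y(\mathcal B\mathcal W_i-b)+\mu_y\mathcal U_1\Sigma x_{i-1}\big)\tag{9b}$$

$$\mathcal Y_i=\mathcal Y_{i-1}+\mu_y(\mathcal B\mathcal W_i-b)+\mu_y\mathcal U_1\Sigma x_i\tag{9c}$$

We allow any initial triple $(\mathcal W_0,x_0,\mathcal Y_0)$. This covers the initialization in [1], and it also covers algorithm (5). To see the latter, run (9) from $x_{-1}=0$ and define stacked vectors $\psi_i,\phi_i$ by (5b)–(5c). Then $\mu_y\mathcal U_1\Sigma x_i=\mathcal Y_i-\psi_i$ for $i\ge-1$, so the outer parenthesis in (9b) equals $\phi_i$. Multiplying (9b) by $\mu_y\mathcal U_1\Sigma$ gives $\mathcal Y_i=\frac12(I+\mathcal A)\phi_i$, which is (5d).

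We now merge the two dual variables. Put

$$P\triangleq\mathcal U_1\Sigma^{1/2}(I-\Sigma)^{-1/2},\tag{10}$$

$$u_i\triangleq\mu_y\Sigma^{1/2}(I-\Sigma)^{1/2}x_i,\tag{11}$$

so that $\mathrm{Range}(P)=\mathrm{Range}(\mathcal U_1)$, and set

$$z_i\triangleq\begin{bmatrix}\mathcal Y_i\\u_i\end{bmatrix},\quad\mathcal S\triangleq\begin{bmatrix}0&-P\\P^{\mathsf T}&0\end{bmatrix},\quad\mathcal G\triangleq\begin{bmatrix}\mathcal B\\0\end{bmatrix},\quad g\triangleq\begin{bmatrix}b\\0\end{bmatrix}.$$

Since $\mathcal S^{\mathsf T}=-\mathcal S$, the vectors $z$ and $\mathcal Sz$ are orthogonal, and therefore

$$\|(I+\mathcal S)z\|^2=\|z\|^2+\|\mathcal Sz\|^2.\tag{12}$$

In particular, $I+\mathcal S$ is invertible. The three lemmas below are stated under Assumptions 1–4, with $\mu_w,\mu_y>0$.

**Lemma 1.** *(**Skew form**): The iterates of (9) satisfy $(\mathcal W_i,z_i)=T(\mathcal W_{i-1},z_{i-1})$, where $T(\mathcal W,z)=(\mathcal W^+,z^+)$ is defined by*

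$$\mathcal W^++\mu_w\mathcal G^{\mathsf T}z=\mathcal W-\mu_w\nabla\mathcal J(\mathcal W),\tag{13a}$$

$$(I+\mathcal S)z^+=z+\mu_y(\mathcal G\mathcal W^+-g).\tag{13b}$$

*Proof:* Equation (13a) is (9a). Because $Pu_i=\mu_y\mathcal U_1\Sigma x_i$, the first block row of (13b) is (9c). By (9c), the outer parenthesis in (9b) equals $\mathcal Y_i-\mu_y\mathcal U_1\Sigma(x_i-x_{i-1})$, so (9b) reads

$$\mu_y(I-\Sigma)(x_i-x_{i-1})+\mathcal U_1^{\mathsf T}\mathcal Y_i=0.$$

Multiplying by $\Sigma^{1/2}(I-\Sigma)^{-1/2}$ gives $u_i+P^{\mathsf T}\mathcal Y_i=u_{i-1}$, which is the second block row. ■

**Lemma 2.** *(**Optimality**): If $(\mathcal W^\star,z^\star)$ is a fixed point of $T$, then $\mathcal W^\star$ is the unique solution of (1).*

*Proof:* With $z^\star=\mathrm{col}\{\mathcal Y^\star,u^\star\}$, equations (13) say that

$$\nabla\mathcal J(\mathcal W^\star)=-\mathcal B^{\mathsf T}\mathcal Y^\star,\qquad\mu_y(\mathcal B\mathcal W^\star-b)=-Pu^\star,\qquad P^{\mathsf T}\mathcal Y^\star=0.$$

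By (8), $\mathcal W^\star$ is feasible, and $\mathcal B(\mathcal W-\mathcal W^\star)\in\mathrm{Range}(P)$ for every feasible $\mathcal W$. Since $\mathcal Y^\star$ is orthogonal to this range, $\nabla\mathcal J(\mathcal W^\star)^{\mathsf T}(\mathcal W-\mathcal W^\star)=0$. Now apply (3). ■

For the main estimate, assume that

$$\mu_w\delta+\mu_y\beta/\nu<2,\tag{14}$$

and put

$$\alpha\triangleq\mu_w^{-1}-\mu_y\beta,\qquad\varepsilon\triangleq\nu(2-\mu_w\delta)-\mu_y\beta.$$

Condition (14) says that $\varepsilon>0$. Since $\delta\ge\nu$, we also have $\alpha-\varepsilon\ge(1-\mu_w\nu)^2/\mu_w\ge0$, so $\alpha>0$. Define the quadratic forms

$$V(\mathcal W,z)\triangleq\alpha\|\mathcal W\|^2+\mu_y^{-1}\|(I+\mathcal S)z\|^2,$$

$$D(\mathcal W,z)\triangleq\varepsilon\|\mathcal W\|^2+\mu_w\|\mathcal G^{\mathsf T}z\|^2+\mu_y^{-1}\|\mathcal Sz\|^2.$$

The form $V$ is positive definite, so $\sqrt V$ is a norm.

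**Lemma 3.** *(**Primal-dual bound**): Let (14) hold. If $(\widetilde{\mathcal W},\tilde z)$ is the difference of any two points and $(\widetilde{\mathcal W}^+,\tilde z^+)$ is the difference of their images under $T$, then*

$$V(\widetilde{\mathcal W}^+,\tilde z^+)\le V(\widetilde{\mathcal W},\tilde z)-D(\widetilde{\mathcal W},\tilde z).\tag{15}$$

*Proof:* Let $d$ be the difference of the gradients of $\mathcal J$ at the two points. By (13),

$$\widetilde{\mathcal W}^++\mu_w\mathcal G^{\mathsf T}\tilde z=\widetilde{\mathcal W}-\mu_wd,\qquad(I+\mathcal S)\tilde z^+=\tilde z+\mu_y\mathcal G\widetilde{\mathcal W}^+.\tag{16}$$

Strong convexity (3) gives $d^{\mathsf T}\widetilde{\mathcal W}\ge\nu\|\widetilde{\mathcal W}\|^2$. Any convex function on $\mathbb R^Q$ with $\delta$-Lipschitz gradient satisfies the cocoercivity inequality $\|d\|^2\le\delta\,d^{\mathsf T}\widetilde{\mathcal W}$ [12, Theorem 2.1.5]. As $\mu_w\delta<2$, these two facts yield

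$$\mu_w^{-1}\|\widetilde{\mathcal W}-\mu_wd\|^2\le\mu_w^{-1}\|\widetilde{\mathcal W}\|^2-(2-\mu_w\delta)\,d^{\mathsf T}\widetilde{\mathcal W}\le(\alpha-\varepsilon)\|\widetilde{\mathcal W}\|^2.$$

Take squared norms in (16), and divide the two equations by $\mu_w$ and $\mu_y$, respectively:

$$\mu_w^{-1}\|\widetilde{\mathcal W}^+\|^2+2\tilde z^{\mathsf T}\mathcal G\widetilde{\mathcal W}^++\mu_w\|\mathcal G^{\mathsf T}\tilde z\|^2\le(\alpha-\varepsilon)\|\widetilde{\mathcal W}\|^2,$$

$$\mu_y^{-1}\|(I+\mathcal S)\tilde z^+\|^2\le\mu_y^{-1}\|\tilde z\|^2+2\tilde z^{\mathsf T}\mathcal G\widetilde{\mathcal W}^++\mu_y\beta\|\widetilde{\mathcal W}^+\|^2.$$

When these are added, the cross terms cancel. Substituting $\|\tilde z\|^2=\|(I+\mathcal S)\tilde z\|^2-\|\mathcal S\tilde z\|^2$ from (12) gives (15). ■

**Theorem 1.** *(**Convergence**): Let Assumptions 1–4 hold, and let $\mu_w,\mu_y>0$ satisfy (14). This includes all positive step-sizes with*

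$$\mu_w<\frac1{2\delta-\nu},\qquad\mu_y<\frac{\nu}{\lambda_{\max}(\mathcal B^{\mathsf T}\mathcal B)},\tag{17}$$

*which is the range in [1, Theorem 1]. From any initial triple, the iterates $(\mathcal W_i,x_i,\mathcal Y_i)$ of (9) converge at a linear rate, and the limit of $\mathcal W_i$ is the solution of (1).*

*Proof:* Under (17), each of the two terms in (14) is less than one, so (14) holds. Let

$$\mathcal R\triangleq\mathrm{Range}(\mathcal G)+\mathrm{Range}(\mathcal S),\qquad\mathcal X\triangleq\mathbb R^Q\times(z_0+\mathcal R).$$

*The map $T$ sends $\mathcal X$ into itself.* Take a feasible $\mathcal W^o$. By (8), $\mathcal B\mathcal W^o-b=Pv$ for some $v$, so $g=\mathcal G\mathcal W^o+\mathcal S\,\mathrm{col}\{0,v\}\in\mathcal R$. Then (13b) gives

$$z^+-z=\mu_y(\mathcal G\mathcal W^+-g)-\mathcal Sz^+\in\mathcal R.$$

*The map $T$ is a contraction on $\mathcal X$.* Differences of points of $\mathcal X$ lie in $\mathbb R^Q\times\mathcal R$, and $D$ is positive definite on this subspace. Indeed, $D(\widetilde{\mathcal W},\tilde z)=0$ forces $\widetilde{\mathcal W}=0$, $\mathcal G^{\mathsf T}\tilde z=0$, and $\mathcal S^{\mathsf T}\tilde z=0$, so $\tilde z\in\mathcal R\cap\mathcal R^\perp=\{0\}$. As the dimension is finite, $D\ge\theta V$ on this subspace for some $\theta\in(0,1)$. Lemma 3 now gives

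$$V(\widetilde{\mathcal W}^+,\tilde z^+)\le(1-\theta)\,V(\widetilde{\mathcal W},\tilde z).\tag{18}$$

By Banach's theorem, a contraction of a nonempty complete metric space has a unique fixed point, and every orbit converges to it geometrically. We apply this to $\mathcal X$ with the metric induced by $\sqrt V$. By Lemma 1, $(\mathcal W_i,z_i)$ converges linearly to a fixed point $(\mathcal W^\star,z^\star)$ of $T$. The sequence $x_i$ also converges linearly, because (11) is invertible. By Lemma 2, $\mathcal W^\star$ solves (1). ■

**Remark 1.** *(**Explicit rate**):* Suppose $\mathcal R\ne\{0\}$. Let $\sigma$ be the smallest nonzero singular value of the matrix $[\sqrt{\mu_w\mu_y}\,\mathcal G\ \ \mathcal S]$, whose range is $\mathcal R$. For $z\in\mathcal R$,

$$q\triangleq\mu_w\mu_y\|\mathcal G^{\mathsf T}z\|^2+\|\mathcal Sz\|^2\ge\sigma^2\|z\|^2,$$

so (12) gives $\|(I+\mathcal S)z\|^2\le(1+\sigma^{-2})q$. Thus (18) holds with

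$$\theta=\min\Big\{\frac\varepsilon\alpha,\ \frac{\sigma^2}{1+\sigma^2}\Big\}.\tag{19}$$

## IV. Illustrative Example

A small example shows why the contraction is stated on $\mathcal X$. Take two agents with scalar costs $J_k(w_k)=\frac12w_k^2$, and impose the constraint $w_1+w_2=1$ twice. That is, take $E=1$ and $B_{1,1}=B_{1,2}=b_1=\mathbb 1_2$, and let $A_1=\frac12\mathbb 1_2\mathbb 1_2^{\mathsf T}$. Then $\delta=\nu=1$, $\beta=2$, $\Sigma=\frac12I$, and $P=\mathcal U_1$.

The optimal multipliers form the line $\{y\in\mathbb R^2:\mathbb 1_2^{\mathsf T}y=-\frac12\}$. Hence $T$ has a line of fixed points and cannot be a contraction on the whole space. Each set $\mathcal X$ meets this line exactly once.

The choice $\mu_w=\mu_y=\frac12$ violates (17) but satisfies (14). It gives $\alpha=1$, $\varepsilon=\frac12$, and $\sigma^2=\frac12$. By (19), the squared error measured by $V$ is multiplied by at most $\frac23$ at each iteration, although the constraint matrix is rank deficient.

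## V. Conclusion

Dual coupled diffusion is a primal-dual gradient step followed by a skew-symmetric resolvent. Under Assumptions 1–4 and the step-size condition (14), this form makes the iteration a contraction on an invariant affine space. The convergence theorem of [1] follows in full, together with a linear rate that needs no rank condition. The argument relies on smoothness of the cost and does not address the non-smooth extension in [2].
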